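# A polynomial-time probability estimator for low-rank level sets under log-concave designs

Claude

*Autonomous unpublished manuscript*

We observe $n$ independent copies of $(X,y)\in\mathbb R^{d_1\times d_2}\times\{0,1\}$ and estimate $p(x)=\mathbb P(y=1\mid X=x)$ in the norm $\|f\|_1=\mathbb E|f(X)|$. Let $1\le r\le d_1\le d_2$, $d_2\ge2$ and $V=r(d_1+d_2)\le n$. Building on [3], Lee [1] bounds the error of an estimator assembled from rank-$r$ classifiers, and Lee, Li, Zhang and Wang [2] sharpen the bound. At the margin exponent of a linear link, their rates are $(V/n)^{1/6}$ and $(V/n)^{1/3}$ up to logarithms. Both require the global solution of a nonconvex problem.

Suppose that $X$ is isotropic and log-concave and takes values in a known polytope or spectrahedron. Suppose also that the level sets of $p$ are rank-$r$ halfspaces there, and that $p$ stays a fixed distance from the constants. Theorem 0.1 then gives a **polynomial-time** estimator with error
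$$\sqrt{V/n}+n^{-1/4}$$
up to logarithms. No margin condition or smoothness is needed, and the level sets need not be parallel. For $n\le V^2$, which includes every $n\le d_1d_2$, this is the parametric rate and it is minimax optimal up to logarithms. Theorem 0.2 supplies the lower bound. It also shows that, with unlimited computation, $n^{-1/4}$ can be replaced by $V^{1/6}n^{-1/3}$, which is sharp on the cube.

Throughout, $X$ has a log-concave density, mean zero and identity covariance. Its law is unknown, but it lies in a known open convex set $\mathcal X$. Put $d=d_1+d_2$ and $D=d_1d_2\le n^2$. Let $\operatorname{sgn}u=1$ for $u>0$ and $-1$ otherwise. For an affine function $\phi(x)=\tau+\langle B,x\rangle$, write
$$\|\phi\|^2=\tau^2+\|B\|_F^2,\qquad \bar\phi=\phi/\|\phi\|,\qquad \mu(\phi)=\min\{\mathbb P(\phi>0),\mathbb P(\phi\le0)\},$$
with $\bar0=-1$. The rank of $\phi$ is the rank of $B$. The model is the class of [2]:
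$$\mathcal F_r=\{f:\mathcal X\to[0,1]:\ \text{each }\{f>\pi\}\text{ equals }\{\phi>0\}\cap\mathcal X\text{ for some }\phi\text{ of rank}\le r\}.$$

We call $\mathcal X$ a *spectrahedron* if $\mathcal X=\{x:\mathcal A(x)\prec I\}$ for a linear map $\mathcal A$ into the symmetric $N\times N$ matrices. Polytopes correspond to diagonal $\mathcal A$. The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le C\log^C(nN)\,b$, with $N=1$ where $\mathcal A$ plays no role. For the upper bounds we assume $n\ge C\log^C(nN)$ with $C$ large, since otherwise the theorems are trivial.

**Proposition 1** ([4, 5] for (a) and (b); Theorem 1.5 and (10) in [6] for (c), whose upper bound goes back to [7])**.** *Let $Z$ be a standard Gaussian matrix.*

(a) *The one- and two-dimensional marginals of $X$ have log-concave densities that are at most $Ce^{-c|u|}$ everywhere and at least $c$ for $|u|\le1/9$.*

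(b) *Every seminorm satisfies $\mathbb P(\|X\|>t\,\mathbb E\|X\|)\le Ce^{-ct}$ for $t>0$.*

(c) *Every gauge $\varrho$, that is, every finite, nonnegative, convex, positively homogeneous function, satisfies*
$$\frac{c}{\log D}\,\mathbb E\varrho(Z)\le\mathbb E\varrho(X)\le C\log D\;\mathbb E\varrho(Z).$$

**Lemma 1.** *Let $G=C\log^3n$ with $C$ large, and let $\phi,\psi$ be affine functions of norm one.*

(a) *$\mathbb P(|\phi(X)|\le t)\le Ct$ for $t>0$. Hence $\mathbb E|\phi(X)|\ge c$, and $\|\chi\|\le C\chi(0)$ for every affine $\chi$ that is nonnegative on $\mathcal X$.*

(b) *Each of the events $|\phi(X)|>G$ and $\|X\|_{\rm op}>G\sqrt d$ has probability at most $n^{-10}$. So does $\|\mathcal A(X)\|_{\rm op}>G$ when $\mathcal X$ is a spectrahedron.*

(c) *If $\mu=\mu(\phi)>0$, then $\|\phi-\psi\|\le C\mu^{-3}\log^5(2/\mu)\,\mathbb P(\operatorname{sgn}\phi\ne\operatorname{sgn}\psi)$.*

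*Proof.* (a) We may take $t\le1/4$ and $\beta=\|B\|_F>0$. The density of $\phi(X)$ at $v$ is at most $C\beta^{-1}e^{-c|v-\tau|/\beta}$. For $|v|\le1/4$ this is bounded, because either $\beta\ge1/2$ or $|v-\tau|\ge1/2$. The last claim follows from $\mathbb E|\chi(X)|=\chi(0)$.

(b) Proposition 1(c) gives $\mathbb E\|X\|_{\rm op}\le C\sqrt d\log D$. Using both of its inequalities and the symmetry of $Z$,
$$\mathbb E\|\mathcal A(X)\|_{\rm op}\le C\log D\;\mathbb E\lambda_{\max}(\mathcal A(Z))_+\le C\log^2D\;\mathbb E\lambda_{\max}(\mathcal A(X))_+\le C\log^2D.$$
Now apply Proposition 1(b).

(c) Project $X$ onto a plane containing both coefficient matrices, and let $g$ be the marginal density. Choose orthonormal coordinates in which the zero line of $\phi$ is $\{u_1=b\}$ with $b\ge0$. For $R=C\log(2/\mu)$, the set $\{u_1\ge b+c\mu,\ |u|\le R\}$ has probability at least $\mu/4$. It therefore contains a point $u^*$ with $g(u^*)\ge c\mu/R^2$.

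By log-concavity, $g\ge c\mu/R^2$ on the convex hull of $u^*$ and the disc $|u|\le1/9$. This hull contains a disc of radius $\rho=c\mu/R$ centred at the point $u^\circ=(b/u_1^*)u^*$ of the zero line.

Write $\psi=a_0+a_1(u_1-b)+a_2(u_2-u_2^\circ)$, and let $\theta\le1$ be the distance from $\psi$ to $\mathbb R\phi$. Then $|a_1|\le1$ and $\theta\le2R(|a_0|+|a_2|)$. On one of the two segments
$$\{u_1=b,\ \pm(u_2-u_2^\circ)\in[\rho/4,\rho/2]\},$$
the function $\psi$ has constant sign and $|\psi|\ge\rho\theta/(8R)$. It keeps that sign on the rectangle $|u_1-b|<\rho\theta/(8R)$ over the segment. This rectangle lies in the disc, and $\phi$ has the opposite sign on half of it. Thus
$$\mathbb P(\operatorname{sgn}\phi\ne\operatorname{sgn}\psi)\ge c\mu^3R^{-5}\theta.$$

One of $\|\psi-\phi\|$ and $\|\psi+\phi\|$ is at most $\sqrt2\theta$. We are done in the first case, and also if $\theta$ exceeds a small absolute constant. In the remaining case, (a) shows that the signs differ with probability at least $\mathbb P(|\phi|>|\psi+\phi|)\ge1/2$. □

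**Lemma 2.** *For $f\in\mathcal F_r$ and $0\le j\le n$, put $\pi_j=j/n$, $A_j=\{f>\pi_j\}$ and $\mu_j=\min\{\mathbb P(A_j),1-\mathbb P(A_j)\}$. There are affine functions $\phi_0,\dots,\phi_n$ of rank at most $r$, and a partition of the indices into at most $C\log n$ intervals, called blocks, with the following properties.*

(a) *$1\le\|\phi_j\|\le C$, $|\phi_j(0)|\le2$ and $\mathbb P(A_j\triangle\{\phi_j>0\})\le n^{-5}$.*

(b) *If $j-1$ and $j$ share a block, then $\phi_{j-1}\ge\phi_j$ on $\mathcal X$.*

(c) *If $\mu_i\ge1/n$, then $A_i=\{\phi_i>0\}\cap\mathcal X$. Moreover, every $\phi_j$ can be written as $a\bar\phi_i\pm\chi$, where $\chi\ge0$ on $\mathcal X$ and $|a|+\chi(0)\le CG/\mu_i$.*

*Proof.* Take $\phi_j=1$ if $A_j=\mathcal X$, and $\phi_j=-1$ if $A_j=\emptyset$. For each other index, choose $\varphi_j$ of rank at most $r$ representing $A_j$. Since $\mathcal X$ is open, $\varphi_j$ takes both positive and negative values on it.

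The sets are nested, so the convex set $\{(\varphi_{j-1}(x),\varphi_j(x)):x\in\mathcal X\}$ misses the quadrant $\{u_1<0<u_2\}$. Separating the two gives $a,a'\ge0$, not both zero, with $a\varphi_{j-1}\ge a'\varphi_j$ on $\mathcal X$. Both numbers are positive because both functions change sign.

After successive rescaling, $\varphi_j(x)$ is therefore nonincreasing in $j$ for every $x\in\mathcal X$. Rescale once more so that $\min_j\|\varphi_j\|=\|\varphi_{j_0}\|=1$. The numbers $\tau_j=\varphi_j(0)$ are nonincreasing. Lemma 1(a), applied to $\pm(\varphi_j-\varphi_{j_0})$, gives
$$\max(1,|\tau_j|)\le\|\varphi_j\|\le C\max(1,|\tau_j|).$$

The event $\{|\varphi_j|\le|\varphi_{j_0}|\}$ contains $\mathcal X\setminus A_j$ when $j\le j_0$, and it contains $A_j$ when $j\ge j_0$. By Lemma 1,
$$\mathbb P(|\varphi_j|\le|\varphi_{j_0}|)\le n^{-10}+CG/\|\varphi_j\|.\tag{1}$$
We may thus also take $\phi_j=1$ when $\tau_j>n^6$, and $\phi_j=-1$ when $\tau_j<-n^6$. These constant functions form the first and last blocks.

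Group the remaining indices according to whether $|\tau_j|\le1$ or $\pm\tau_j\in(2^k,2^{k+1}]$ with $k\ge0$. Set $\phi_j=\varphi_j$ in the first case and $\phi_j=2^{-k}\varphi_j$ in the second. This proves (a) and (b).

If $\mu_i\ge1/n$, then (1) gives $\|\varphi_i\|\le CG/\mu_i$, so $\phi_i$ was not replaced by a constant. Part (c) follows by rescaling the identity $\varphi_j=\varphi_i+(\varphi_j-\varphi_i)$. For constant $\phi_j$, take $a=0$ and $\chi=1$. □

**Remark 1.** Yang and Tokdar [8] describe non-crossing quantile planes through nonnegative affine increments. In their problem the response fixes the scale of each plane. A level set determines its affine function only up to a positive factor, which is why Lemma 2 needs the separation argument and the blocks. Part (c) drives our algorithm: once one level set is located, all the others differ from it by affine functions of one sign, and these can be controlled at almost no cost in dimension.

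**Lemma 3.** *Let $H(x,q)$ be a symmetric $k\times k$ matrix, continuous in $q\in[0,1]$, with $\|H\|_{\rm op}\le1$. Given any $(x_t,y_t)_{t\le m}$ with $y_t\in[0,1]$, set $\eta=\sqrt{\log(2k)/m}$, $S_0=0$ and*
$$F_t(x,q)=\operatorname{tr}[\sinh(\eta S_{t-1})H(x,q)].$$
*Let $q_t(x)=0$ if $F_t(x,0)\le0$. Otherwise let $q_t(x)=1$ if $F_t(x,1)\ge0$, and let it be the smallest root of $F_t(x,\cdot)$ if not. Update*
$$S_t=S_{t-1}+(y_t-q_t(x_t))\,H(x_t,q_t(x_t)).$$
*Then $\|S_m\|_{\rm op}\le2\sqrt{m\log(2k)}$.*

*Proof.* The claim is trivial if $\eta>1$. Otherwise $e^{\pm\eta W}\preceq(1+\eta^2)I\pm\eta W$ whenever $W$ is symmetric with $\|W\|_{\rm op}\le1$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ then yields
$$\operatorname{tr}\cosh(\eta S_t)\le(1+\eta^2)\operatorname{tr}\cosh(\eta S_{t-1})+\eta\,(y_t-q_t(x_t))F_t(x_t,q_t(x_t)).$$
The last term is nonpositive by the choice of $q_t$. Hence $e^{\eta\|S_m\|_{\rm op}}\le2ke^{m\eta^2}$. □

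We now define the two subroutines of the estimator. Put $J=\lceil\log_2n\rceil$, and divide the sample into batches of size $n_0=\lfloor n/(J+1)^2\rfloor$.

The first subroutine, $\mathrm{Fit}(\Psi)$, takes a list $\Psi$ of at most $n^2$ affine functions, each of rank at most $r$ and norm at most one. For a spectrahedron $\mathcal X$, form the block-diagonal matrix
$$M(x)=\frac1G\operatorname{diag}\left(1,\ \mathcal A(x),\ \frac1{\sqrt d}\begin{pmatrix}0&x\\x^T&0\end{pmatrix},\ (\psi(x))_{\psi\in\Psi}\right),$$
and replace it by zero wherever its operator norm exceeds one. Let $w_j(q)=(1-n|q-\pi_j|)_+$ and $h_j=\sum_{i\ge j}w_i$. Run Lemma 3 on one fresh batch with
$$H(x,q)=\operatorname{diag}\big(h_j(q)M(x):0\le j\le n\big),$$
and return $n_0^{-1}\sum_tq_t$.

**Lemma 4.** *Let $\mathcal X$ be a spectrahedron, let $f\in\mathcal F_r$ satisfy $\|p-f\|_1\le s$, and fix $\Psi$. With probability at least $1-Cn^{-3}$,*
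$$\|\mathrm{Fit}(\Psi)-f\|_1^2\lesssim s+\sqrt{V/n}.\tag{2}$$
*If $\mu_i\ge1/n$ and some $\psi\in\Psi$ has $\|\psi-\bar\phi_i\|\le\delta$, then on the same event*
$$\|\mathrm{Fit}(\Psi)-f\|_1^2\lesssim s+\frac{1+\delta\sqrt V}{\mu_i\sqrt n}.\tag{3}$$

*Proof.* Put $T(x,q)=\sum_jw_j(q)\phi_j(x)$. Let $\Omega$ consist of the points of $\mathcal X$ at which $M$ is not replaced by zero and, for every $j$, we have $|\phi_j|\le CG$ and $\mathbb 1\{\phi_j>0\}=\mathbb 1_{A_j}$. Lemmas 1 and 2 give $\mathbb P(\Omega^c)\le Cn^{-4}$.

We first bound the error by a correlation with $T$. For $\theta>0$, define
$$R_\theta(x)=\frac1n\#\{l:|\phi_l(x)|\le\theta\}+\mathbb 1\{|\phi_l(x)|\le\theta\text{ for some endpoint }l\text{ of a block}\}.$$
By Lemma 1(a), $\mathbb ER_\theta\le C\theta\log n$. We claim that on $\Omega$, for every $j$,
$$|f-\pi_j|\le R_\theta+(f-\pi_j)\phi_j/\theta.\tag{4}$$
The product $(f-\pi_j)\phi_j$ is nonnegative, so (4) is clear if $|\phi_j|>\theta$.

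Suppose that $|\phi_j|\le\theta$ and $f>\pi_j$. At least $n(f-\pi_j)$ indices $l\ge j$ have $\pi_l<f$. Those in the block of $j$ satisfy $0<\phi_l\le\phi_j\le\theta$. If all of them lie in that block, the first term of $R_\theta$ proves (4). Otherwise the last index of the block is among them, and the second term equals one. When $f\le\pi_j$, use the indices $l\le j$ with $\pi_l\ge f$ in the same way.

Multiply (4) by $w_j(q)$ and sum over $j$. For every $q\in[0,1]$, we get on $\Omega$
$$|f-q|\le\frac1n+R_\theta+\frac{(f-q)T(\cdot,q)+CG/n}{\theta}.$$
Substitute $q=q_t(x)$, integrate over $\Omega$, and average over $t$. Replacing $f$ by $p$ in the numerator costs at most $CGs$.

Each $q_t$ depends only on earlier observations, and $|T|\le CG$ on $\Omega$. By Azuma's inequality, with probability at least $1-Cn^{-3}$ the whole batch lies in $\Omega$ and, for all $\theta>0$,
$$\|\mathrm{Fit}(\Psi)-f\|_1\le\frac2n+C\theta\log n+\frac{U+CG\big(s+\sqrt{\log n/n_0}\big)}{\theta},\tag{5}$$
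where $U=n_0^{-1}\sum_t(y_t-q_t(X_t))\,T(X_t,q_t(X_t))$.

It remains to bound $U$. For affine $\chi$, let
$$\ell_j(\chi)=\frac1{n_0}\sum_t(y_t-q_t(X_t))\,h_j(q_t(X_t))\,\chi(X_t).$$
Lemma 3 bounds every diagonal block of $GS_{n_0}/n_0$ in operator norm by a number $\omega\lesssim n^{-1/2}$. This has three consequences.

(i) $|\ell_j(\psi)|\le\omega$ for $\psi\in\Psi\cup\{1\}$.

(ii) If $\chi=\tau+\langle B,\cdot\rangle$ has rank at most $2r$, then, with $\|\cdot\|_*$ the nuclear norm,
$$|\ell_j(\chi)|\le\omega(|\tau|+\sqrt d\,\|B\|_*)\le2\omega\sqrt V\|\chi\|.$$

(iii) If $\chi\ge0$ on $\mathcal X$, then $|\ell_j(\chi)|\le2\omega\chi(0)$. Indeed, the program $\sup\{\langle-B,x\rangle:\mathcal A(x)\preceq I\}$ is strictly feasible and has value at most $\tau=\chi(0)$. Semidefinite duality gives $Q\succeq0$ with $\operatorname{tr}Q\le\tau$ and $\chi(x)=\tau-\operatorname{tr}(Q\mathcal A(x))$.

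Summation by parts, with $\phi_{-1}=0$, gives $U=\sum_j\ell_j(\phi_j-\phi_{j-1})$. By (iii) and Lemma 2(a,b), the increments inside one block contribute at most $8\omega$. Therefore
$$|U|\le C\log n\,\Big(\omega+\max_{j,l}|\ell_j(\phi_l)|\Big).$$
By (ii), the maximum is at most $C\omega\sqrt V$. Under the hypothesis of (3), (i) and (ii) give $|\ell_j(\bar\phi_i)|\le\omega(1+2\delta\sqrt V)$. Lemma 2(c) and (iii) then bound the maximum by $CG\mu_i^{-1}\omega(1+\delta\sqrt V)$. Optimizing $\theta$ in (5) proves both claims. □

The second subroutine, $\mathrm{Round}(z)$, takes a function $z:\mathcal X\to\{\pm1\}$ and the features of $J$ fresh batches. For each $\kappa\in\{1,2^{-1},\dots,2^{-J}\}$, it starts from $\psi_0=0$. At step $k=0,\dots,J-1$, it sets $\delta=2^{-k}$, $\gamma=\kappa\delta$ and
$$z_k(x)=\begin{cases}z(x),&|\psi_k(x)|\le G\delta,\\ \operatorname{sgn}\psi_k(x),&\text{otherwise.}\end{cases}$$
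It then minimizes the mean of $(\gamma-z_k\chi)_+$ on batch $k$, to accuracy $\delta/n$, over the convex set
$$\mathcal K=\{\chi=\psi_k+\tau+\langle B,\cdot\rangle:\ |\tau|\le\delta,\ \|B\|_*\le\sqrt{2r}\,\delta\}.$$
If $\chi$ is the solution, $\psi_{k+1}$ is obtained from $\bar\chi$ by keeping the $r$ largest singular values of its coefficient matrix. The output lists all the $\psi_k$ for all $\kappa$.

**Lemma 5.** *Fix $z$ and an affine $\phi$ of norm one and rank at most $r$. Let $\mu=\mu(\phi)>0$ and $e=\mathbb P(z\ne\operatorname{sgn}\phi)$. With probability at least $1-Jn^{-3}$, some $\psi\in\mathrm{Round}(z)$ satisfies*
$$\|\psi-\phi\|\lesssim\mu^{-6}\big(e+\sqrt{V/n}\big).$$

*Proof.* Put $\nu=e+\sqrt{V/n}$. If $\mu<1/n$, then $\psi_0=0$ suffices, so assume $\mu\ge1/n$. Fix $\kappa$, condition on the earlier batches, and suppose that $\|\psi_k-\phi\|\le\delta$. Then $\phi\in\mathcal K$.

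Outside an event of probability $n^{-10}$, we have $|\phi-\psi_k|\le G\delta$. There, $z_k\ne\operatorname{sgn}\phi$ implies both $z\ne\operatorname{sgn}\phi$ and $|\phi|\le2G\delta$. Lemma 1(a), together with Cauchy–Schwarz on the exceptional event, gives
$$\mathbb E(\gamma-z_k\phi)_+\le C\gamma^2+3G\delta e+2n^{-5}.\tag{6}$$

Let $\Delta$ be the supremum over $\chi\in\mathcal K$ of the absolute difference between the batch mean and the expectation of $(\gamma-z_k\chi)_+-(\gamma-z_k\psi_k)_+$. Symmetrization and the contraction principle [15, Lemma 6.3 and Theorem 4.12] give, for $l\ge1$ and independent random signs $\varepsilon_t$,
$$\|\Delta\|_{L^l}\le\frac{C\delta}{n_0}\left\|\,\Big|\sum_t\varepsilon_t\Big|+\sqrt r\,\Big\|\sum_t\varepsilon_tX_t\Big\|_{\rm op}\right\|_{L^l}\le C\delta\,l\log D\,\sqrt{V/n_0}.$$
The last step uses Proposition 1(b,c), since $n_0^{-1/2}\sum_t\varepsilon_tX_t$ is isotropic and log-concave given the signs. Markov's inequality with $l=\lceil3\log n\rceil$ shows that $\Delta\lesssim\delta\sqrt{V/n}$ with probability at least $1-n^{-3}$.

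The loss is at least $\gamma$ wherever $\operatorname{sgn}\chi\ne z_k$. By (6), the solution $\chi$ thus satisfies $\mathbb P(\operatorname{sgn}\chi\ne\operatorname{sgn}\phi)\lesssim\kappa\delta+\nu/\kappa$. Singular value truncation gives a nearest function of rank at most $r$, so it at most doubles the distance to $\phi$. Lemma 1(c) now yields
$$\|\psi_{k+1}-\phi\|\le K\mu^{-3}(\kappa\delta+\nu/\kappa)$$
for some $1\le K\lesssim1$.

Let $\delta_*=32K^2\mu^{-6}\nu$. If $\delta_*>1$, then $\psi_0$ suffices again. Otherwise the grid contains a value $\kappa\in(\mu^3/(8K),\mu^3/(4K)]$. For this value, the last display is at most $\delta/2$ as long as $\delta\ge\delta_*$. By induction, $\|\psi_k-\phi\|\le2^{-k}$ up to and including the first $k$ with $2^{-k}<\delta_*$. That $k$ is at most $J$. □

**Remark 2.** Choosing a forecast as a root, as in Lemma 3, is due to Kakade and Foster [9] and Vovk, Takemura and Shafer [10]. The matrix potential follows [11]. Correlating the residual with the true index is the idea behind the Isotron [12], and (4) extends it to level sets that turn. Round adapts the localized hinge minimization of Awasthi, Balcan and Long [13], and its sparse version in [14], to low-rank halfspaces with intercepts. The new step is (3), in which the dimension is multiplied by the error of a single level set.

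**Lemma 6.** *For $1/n\le\epsilon\le1$, there is a finite set $\mathcal G$ of $[0,1]$-valued functions, depending only on $\mathcal X,r,n,\epsilon$, such that*
$$\log|\mathcal G|\lesssim V+\sqrt V/\epsilon,\qquad \sup_{f\in\mathcal F_r}\min_{g\in\mathcal G}\|f-g\|_1\lesssim\epsilon.$$

*Proof.* Let $m=\lceil1/(\epsilon\sqrt V)\rceil$. Cut the blocks of Lemma 2 into at most $Cm\log n$ intervals, on each of which $\phi_j(0)$ varies by at most $1/m$. There are at most $(n+2)^{Cm\log n}$ such partitions. The first function of an interval can be approximated within $\epsilon$ from a set of size $e^{CV\log n}$, because the unit sphere of matrices of rank at most $r$ has an $\epsilon$-net of size $(9/\epsilon)^{r(d+1)}$ [16, Lemma 3.1].

Consider an interval with $w$ indices, the first being $j_1$. The vector $(\phi_{j_1}-\phi_j)_j$ belongs to
$$\mathcal C=\Big\{\Big(\sum_{i\le j}\chi_i\Big)_{j\le w}:\ \chi_i\ge0\text{ on }\mathcal X,\ \sum_i\chi_i(0)\le1/m\Big\}.$$
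Identify affine functions with their coefficients, and define the seminorm
$$|v|_\circ=\sup\{|\langle v,\chi\rangle|:\chi\ge0\text{ on }\mathcal X,\ \chi(0)\le1\}.$$
If $\varrho$ is the gauge of $\mathcal X$, then $|(v_0,Z)|_\circ\le|v_0|+\varrho(Z)+\varrho(-Z)$. Since $\varrho(X)\le1$, Proposition 1(c) gives $\mathbb E|v|_\circ\le C\log D$ for a standard Gaussian $v$.

For independent standard Gaussians $v_j$, Lévy's maximal inequality bounds the Gaussian width of $\mathcal C$ by
$$\frac1m\,\mathbb E\max_i\Big|\sum_{j\ge i}v_j\Big|_\circ\le\frac{C\sqrt w\log D}m.$$
By Sudakov's inequality [15, Theorem 3.18], $\mathcal C$ has a Euclidean cover of radius $\epsilon\sqrt w$ whose log-cardinality is at most $C\log^2D/(m\epsilon)^2$.

Combining these choices gives functions $\tilde\phi_j$ for which the average of $\|\phi_j-\tilde\phi_j\|$ is at most $2\epsilon$. The logarithm of the number of choices is
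$$\lesssim mV+\frac1{m\epsilon^2}\lesssim V+\frac{\sqrt V}\epsilon.$$
By Lemma 1, $\mathbb P(\operatorname{sgn}\phi_j\ne\operatorname{sgn}\tilde\phi_j)\le CG\|\phi_j-\tilde\phi_j\|+n^{-10}$. Since $|f-n^{-1}\sum_{j<n}\mathbb 1_{A_j}|\le1/n$, the functions $g=n^{-1}\sum_{j<n}\mathbb 1\{\tilde\phi_j>0\}$ form the required set. □

Our estimator starts from $\hat p_0=0$ and repeats two steps on fresh batches, for $k=0,\dots,J-1$.

S.1 Let $\Psi_k$ be the union of $\mathrm{Round}(\operatorname{sgn}(\hat p_k-\pi_j))$ over $0\le j\le n$. All levels share the same $J$ batches.

S.2 Set $\hat p_{k+1}=\mathrm{Fit}(\Psi_k)$.

The output is $\hat p=\hat p_J$. The only inputs are the data, $r$ and $\mathcal A$.

**Theorem 0.1.** *Suppose the following conditions hold.*

- *A.1 Some $f\in\mathcal F_r$ satisfies $\|p-f\|_1\le s$, where $0\le s\le1$.*
- *A.2 This function is not constant: $\sigma=\min_{b\in\mathbb R}\|f-b\|_1>0$.*
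- *A.3 The feature matrix $X$ is isotropic and log-concave, and $\mathcal X$ is a known spectrahedron of size $N$.*

*Then $\hat p$ can be computed and evaluated in time polynomial in $n$ and $N$, in real arithmetic with eigendecompositions. With probability at least $1-1/n$,*
$$\|\hat p-p\|_1\le C\log^C(nN)\left[\sqrt s+\min\left\{\sigma^{-8}\sqrt{\frac Vn}+\sigma^{-1/2}n^{-1/4},\ \Big(\frac Vn\Big)^{1/4}\right\}\right].\tag{7}$$

**Remark 3.** Ignore logarithms and approximation errors. With the value of $\delta_n^2$ obtained in its proof and the best grid size, the theorem of [1] gives $(V/n)^{\alpha/(4-2\alpha)}$ for $\alpha\le1$. The bound of [2], the best earlier one that we know for this model, gives $(V/n)^{\min\{\beta/(2+\beta),1/2\}}$ for margin exponent $\beta$. A linear link corresponds to $\alpha=1/2$ and $\beta=1$. The sample sizes that suffice for error $\epsilon$ compare as follows.

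| Result | Sample size | Computation |
|---|---|---|
| [1], $\alpha=1/2$ | $V/\epsilon^6$ | global nonconvex minimization |
| [2], $\beta=1$ | $V/\epsilon^3$ | global nonconvex minimization |
| Theorem 0.1, fixed $\sigma$, under A.3 | $V/\epsilon^2+1/\epsilon^4$ | polynomial time |
| Theorem 0.2, isotropic log-concave design, known $\mathcal X$ | $V/\epsilon^2+\sqrt V/\epsilon^3$ | exponential-size cover |

Condition A.2 is weaker than a uniform margin condition. If $\mathbb P(|f-\pi|\le t)\le at^\beta$ for all $\pi$ and $t$, then $\sigma\ge\frac12(2a)^{-1/\beta}$.

*Proof.* The procedure uses $J(J+1)$ batches, and $|\Psi_k|\le(n+1)(J+1)^2\le n^2$. Round solves polynomially many convex programs over nuclear-norm balls, each to inverse-polynomial accuracy. In Fit, the matrices have polynomial size and $F_t(x,\cdot)$ is piecewise linear with $n$ pieces. This proves the claim about running time.

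Write $E_k=\|\hat p_k-f\|_1$ and $v=\sqrt{V/n}$. Applying (2) in the last round gives the second entry of the minimum in (7). For the first entry we may assume $\sigma\ge4/n$.

Taking $b$ to be a median of $f(X)$ shows that
$$\sigma=\int_0^1\min\{\mathbb P(f>\pi),\mathbb P(f\le\pi)\}\,d\pi.$$
The integrand is unimodal and at most $1/2$, so $n^{-1}\sum_{j<n}\mu_j\ge\sigma-1/n$. It follows that at least $\sigma n$ indices have $\mu_j\ge\sigma/4$.

Let $e_j=\mathbb P(\{\hat p_k>\pi_j\}\triangle A_j)$. Counting the grid points between $\hat p_k(x)$ and $f(x)$ gives $n^{-1}\sum_je_j\le E_k+1/n$. Hence some index $i$, determined by the earlier batches, satisfies
$$\mu_i\ge\sigma/4,\qquad e_i\le(E_k+1/n)/\sigma.$$

Apply Lemma 5 to $\bar\phi_i$, conditionally on the earlier batches. It provides an element of $\Psi_k$ within distance $\delta\lesssim\sigma^{-7}(E_k+v)$ of $\bar\phi_i$. Then apply (3), conditionally on $\Psi_k$. For some $1\le K\lesssim1$,
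$$E_{k+1}^2\le K\big[s+\sigma^{-1}n^{-1/2}+\sigma^{-8}v(E_k+v)\big].$$
Since $\sqrt{K\sigma^{-8}vE_k}\le(E_k+K\sigma^{-8}v)/2$, we obtain
$$E_{k+1}\le\tfrac12E_k+CK\big(\sqrt s+\sigma^{-1/2}n^{-1/4}+\sigma^{-8}v\big).$$
The total failure probability is at most $CJ^2n^{-3}\le1/n$. Now iterate, and use $2^{-J}E_0\le1/n$ and $\|\hat p-p\|_1\le E_J+s$. □

**Theorem 0.2.** *Let $X$ be isotropic and log-concave in a known open convex set $\mathcal X$.*

(a) *Under A.1 alone, there is an estimator $\tilde p$, with no restriction on running time, such that with probability at least $1-1/n$,*
$$\|\tilde p-p\|_1\le2s+C\log^Cn\,\big(\sqrt{V/n}+V^{1/6}n^{-1/3}\big).$$

(b) *For every such design, every estimator has expected error at least $c\sqrt{V/n}$ at some $p\in\mathcal F_r$ with $\min_b\|p-b\|_1\ge c$.*

(c) *If $X$ is uniform on $\mathcal X=(-\sqrt3,\sqrt3)^{d_1\times d_2}$, then (b) holds with the lower bound $c(\sqrt{V/n}+V^{1/6}n^{-1/3})$.*

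*Proof.* Write $[u]_a^b$ for the projection of $u$ onto $[a,b]$.

(a) Take $\mathcal G$ from Lemma 6 with $\epsilon=V^{1/6}n^{-1/3}$. Run Lemma 3 on the whole sample, with $H$ diagonal and with entries $H_g(x,q)=[n(g(x)-q)]_{-1}^1$ for $g\in\mathcal G$. Let $\tilde p=n^{-1}\sum_tq_t$. Pointwise,
$$(p-q)H_g\ge|g-q|-|p-g|-1/n.$$
Apply Azuma's inequality to the entry of the function $g$ nearest to $p$. With probability at least $1-1/n$,
$$\|\tilde p-p\|_1\le2\min_{g\in\mathcal G}\|p-g\|_1+C\sqrt{\log(n|\mathcal G|)/n}.\tag{8}$$
Lemma 6 now proves (a).

For the lower bounds we use the following consequence of the Fano and Le Cam inequalities [17, Chapter 2]. Suppose that $M\ge2$ regression functions take values in $[1/4,3/4]$, are $\delta$-separated in $L_1$, and satisfy $n\|f-f'\|_2^2\le c\log M$ pairwise. Then every estimator has expected error at least $c\delta$ at one of them.

Let $E$ be the space of matrices supported on the first $r$ rows with zero $(1,1)$ entry. Its dimension is $k=rd_2-1\in[V/4,V]$. By comparing volumes, a ball of radius $\rho$ in $E$ contains $2^k$ points that are $\rho/2$-separated.

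(b) Take such points $B$ in the centred ball of radius $\rho=c\sqrt{k/n}$, and put
$$f_B(x)=\tfrac12+[x_{11}+\langle B,x\rangle]_{-1/20}^{1/20}.$$
These functions belong to $\mathcal F_r$, and $\|f_B-f_{B'}\|_2\le2\rho$.

For $|u|<1/20$, the level $1/2+u$ is represented by $x_{11}+\langle B,x\rangle-u$. This function has $\mu\ge c$ by Proposition 1(a), so $f_B$ is at distance at least $c$ from the constants. Its coefficient of $x_{11}$ is one and its norm is bounded. The normalized functions for $B$ and $B'$ are therefore at distance at least $c\|B-B'\|_F$. Applying Lemma 1(c) and integrating over $u$ gives $\|f_B-f_{B'}\|_1\ge c\rho$, which proves (b).

(c) By (b), we may assume $n\ge V^2$. Take the $2^k$ separated points in the centred ball of radius $\rho=(3k)^{-1/2}$. Their linear functions $\xi=\langle B,\cdot\rangle$ satisfy $|\xi|\le1$ on the cube and are independent of $X_{11}$.

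Divide $[0,1/4]$ into $m$ intervals $I_i$ of length $l=1/(4m)$, and let $\lambda_i(u)=\operatorname{dist}(u,I_i^c)$. For a word $\xi=(\xi_1,\dots,\xi_m)$ in these linear functions, put
$$\Phi_\xi(u,x)=x_{11}-u+\tfrac12\sum_i\lambda_i(u)\xi_i(x).$$
Its difference quotients in $u$ lie in $[-3/2,-1/2]$, so it has a unique root $u_\xi(x)$. Moreover, $u_\xi(x)\in I_i$ exactly when $x_{11}\in I_i$.

Define $f_\xi=1/2+[u_\xi]_0^{1/4}$. Its nontrivial level sets are $\{\Phi_\xi(u,\cdot)>0\}$, so $f_\xi\in\mathcal F_r$. It equals $1/2$ for $x_{11}\le0$ and $3/4$ for $x_{11}\ge1/4$, so it is at distance at least $c$ from the constants.

On $\{x_{11}\in I_i\}$, evaluating $\Phi_{\xi'}$ at $u_\xi$ gives
$$\tfrac13\lambda_i(u_\xi)|\xi_i-\xi_i'|\le|f_\xi-f_{\xi'}|\le\lambda_i(u_\xi)|\xi_i-\xi_i'|.$$
Also $|u_\xi-x_{11}|\le\lambda_i(u_\xi)/2$. Hence $\lambda_i(u_\xi)\ge l/6$ when $x_{11}$ lies in the middle half of $I_i$.

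The Gilbert–Varshamov bound provides at least $2^{km/4}$ words that differ pairwise in at least $m/8$ positions. For any two of them, independence and Lemma 1(a) give
$$\|f_\xi-f_{\xi'}\|_1\ge cl\rho,\qquad\|f_\xi-f_{\xi'}\|_2^2\le Cl^2\rho^2.$$
The testing condition holds for $m=\lceil C(n/k^2)^{1/3}\rceil$. With this choice, $l\rho\ge cV^{1/6}n^{-1/3}$. □

**Example 1.** After scaling, the uniform laws on the cube, the Frobenius ball and the operator-norm ball satisfy A.3, with $N=2D$, $D+1$ and $d$ respectively. Every isotropic log-concave law satisfies A.3 with $\mathcal A=0$ and $\mathcal X$ the whole space. In that case the level sets in $\mathcal F_r$ are parallel, and we recover the low-rank monotone single-index model.

**Example 2.** Suppose that $1+\langle B_2,x\rangle>0$ on $\mathcal X$ and $\operatorname{rank}B_1+\operatorname{rank}B_2\le r$. For any nondecreasing left-continuous $g:\mathbb R\to[0,1]$,
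$$f(x)=g\left(\frac{\langle B_1,x\rangle}{1+\langle B_2,x\rangle}\right)$$
belongs to $\mathcal F_r$. Its level sets need not be parallel, and $g$ may have jumps and flat pieces. The functions $f_\xi$ above turn in a new direction in each interval.

**Remark 4.** Efficient estimators for parallel level sets with Lipschitz links appear in [12, 19]. Kereta, Klock and Naumova [18] let the index turn along a smooth curve, assuming a bi-Lipschitz link and at least as many observations as dimensions. Theorem 0.1 needs neither condition. If $\mathcal X$ is convex but unknown, one call of Fit with an empty list and without the block $\mathcal A(x)$ still satisfies (2). To see this, bound the increments within blocks by (ii) and Lemma 1(a) instead of (iii).

**Remark 5.** Our design assumption is stronger than the moment condition of [1], and A.1 requires approximating halfspaces that do not cross in $\mathcal X$. The earlier guarantees can be retained outside this setting. Inequality (8) holds for any design and any set $\mathcal G$ independent of the observations used. Applied on held-out data to $\hat p$ and an estimator from [1] or [2], it gives at most twice the smaller error plus $C\sqrt{\log n/n}$.

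We have not optimized the powers of $\sigma$ or of the logarithms. For $n>V^2$, we do not prove that the rate of Theorem 0.2(a) is attainable in polynomial time.
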